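\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\hG}{\widehat G}
\newcommand{\hw}{\hat w}

\begin{document}
\title{A Polynomial-Time Approximation Scheme for Minimum $\beta$-Balanced
Separators in Planar Graphs, for Every Fixed $\beta>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For every fixed $\beta>1/2$ and $\epsilon>0$, we give a deterministic
polynomial-time $(1+\epsilon)$-approximation for the cheapest set of
vertices, or of edges, that splits an undirected planar graph into two sides,
each with at most a $\beta$ fraction of the vertex weight. The balance
requirement is met exactly. The same method gives an approximation scheme for
cutting a prescribed weight of sources off from a single sink in a directed
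planar graph.
\end{abstract}

\section{Introduction}

Lipton and Tarjan~\cite{LT79} proved that deleting $O(\sqrt n)$ vertices
splits any $n$-vertex planar graph into two sides of at most $2n/3$ vertices
each. A particular graph may have a far smaller separator, and the problem of
finding a nearly smallest one goes back at least to Rao~\cite{Rao87}. Call a
separator \emph{$\beta$-balanced} if each side has at most a $\beta$ fraction
of the vertex weight. With general weights and costs the problem is
NP-hard~\cite{Fuk06}. The best polynomial-time guarantees that we know of in
planar graphs are (a) a factor of $2$ for edge separators with
$\beta\ge 2/3$ and weights given in unary~\cite{GSV99}, (b) a factor of
$O(\log n)$ for edge separators with smaller $\beta$~\cite{FK02}, (c) a factor
of $1+\epsilon$ for edge separators if the balance may be
violated~\cite{FKM15}, and (d) a constant factor for vertex separators, again
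if the balance may be violated~\cite{AKR03,FHL08}.

We obtain a factor of $1+\epsilon$ with no violation, for vertices as well as
edges. Throughout, costs $c$ and weights $w$ are nonnegative rationals given
in binary, and $W$ is the total weight. Running times omit a factor polynomial
in the length of the input.

\begin{theorem}\label{thm:balanced}
Let $0<\epsilon\le1$ and $0<\gamma\le1/2$. Suppose we are given an undirected
planar graph with vertex costs and vertex weights, and bounds $W_A,W_B\ge0$
with $W_A+W_B\ge(1+2\gamma)W$. Consider the partitions of the vertices into
possibly empty sets $A,S,B$ such that no edge joins $A$ to $B$,
$w(A)\le W_A$ and $w(B)\le W_B$. A partition for which $c(S)$ is at most
$1+\epsilon$ times the minimum can be found deterministically in
$n^{O(1/(\epsilon\gamma^2))}$ time. The same holds for edge costs and
bipartitions $(A,B)$, provided some bipartition meets the two bounds.
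\end{theorem}

Taking $W_A=W_B=\beta W$ gives the result in the title. The theorem does not
cover exact bisection, $\beta=1/2$.

Our starting point is the algorithm of Klein and Mozes~\cite{KM11} for maximum
flow with many sources and one sink. It repeatedly finds a dual cycle that
encloses more supply than its cut can carry, and merges the interior into a
super-source. Give each vertex $v$ the supply $\mu w(v)$. The resulting minimum
cut then optimizes cost minus $\mu$ times separated weight. One would like to
raise $\mu$ until enough weight is separated, but the minimum cut can jump from
far too little weight to far too much cost. We prevent the jumps by merging
only \emph{cheap} cycles, one at a time. The expensive parts of an optimal
solution are supplied by a guess of constantly many shortest paths, which cut
them into cheap pieces. In the single-sink setting of~\cite{KM11} this works
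for directed graphs too.

\begin{theorem}\label{thm:quota}
Let $0<\epsilon\le 1$. Suppose we are given a directed planar graph $G$ with
vertex costs and vertex weights, a sink $t$, and a quota $Q\le W-w(t)$.
Consider the vertex sets $S\not\ni t$ for which $S$ and the vertices that
cannot reach $t$ in $G-S$ together weigh at least $Q$. A set whose cost is at
most $1+\epsilon$ times the minimum can be found deterministically in
$n^{O(1/\epsilon)}$ time. The same holds when arcs have costs and are deleted
in place of vertices.
\end{theorem}

\subsection{Applications}

Klein and Mozes motivate their problem by image segmentation and by the
interdiction of a railroad network. Theorem~\ref{thm:quota} handles a budgeted
form of each. In segmentation, with the sink attached to the border of the
image, it finds a foreground of at least a prescribed weight whose boundary is
nearly cheapest.

For interdiction, consider a directed planar network with one sink and many
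sources. The supply of each source can be shut off at a price, and we wish to
minimize the remaining maximum flow within a budget. Use the prices as weights,
the capacities as costs, and the total price minus the budget as the quota. By
the max-flow min-cut theorem, Theorem~\ref{thm:quota} gives a
$(1+\epsilon)$-approximation that respects the budget. The schemes
of~\cite{Phi93,Zen10} also allow arcs to be destroyed, which ours does not, but
they assume a single source.

For undirected graphs, the problem of Theorem~\ref{thm:quota} is the threshold
minimum cut problem of Duan~\cite{Duan26}. For planar graphs he gives a factor
of $2$ for edges and twice the maximum degree for vertices; both become
$1+\epsilon$. Equivalently, a fire or an infection starting at $t$ can be
confined as well as is possible with a given budget~\cite{HKPS05,BBE19} by
spending $1+\epsilon$ times that budget.

Finally, Theorem~\ref{thm:balanced} with $\beta=1/2+\epsilon$ gives a
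bicriteria approximation scheme for planar minimum bisection. For edges this is
the theorem of Fox, Klein and Mozes~\cite{FKM15}. For vertices we know of no
earlier scheme.

\subsection{Related Work}

The closest earlier algorithm is that of Garg, Saran and
Vazirani~\cite{GSV99}. It also grows one side greedily, by adding dual cycles
with a good ratio of marginal cost to weight. The scheme of~\cite{FKM15} works
quite differently, by building a spanner and then reducing its treewidth.

Several of our ingredients are borrowed. Guessing the large items and adding
the small ones greedily is the pattern of Sahni's scheme for
knapsack~\cite{Sah75}. Marx and Pilipczuk~\cite{MP15} cut an unknown solution
apart with a few guessed shortest paths. Park and Phillips~\cite{PP93} compute
enclosed weight as a sum along a dual walk; see also Miller and
Naor~\cite{MN95}. Amir, Krauthgamer and Rao~\cite{AKR03} observed that a vertex
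cut should be viewed as a tree of cycles sharing vertices, and our bundled
walks are a version of that idea. The charging in Lemma~\ref{lem:purchase} is
the usual one for recursive sparse cuts.

The new elements are the invariant of Lemma~\ref{lem:invariant}, which loses
nothing against the optimum, and the two-sided guess of Lemma~\ref{lem:seed},
which starts the greedy process inside an optimal solution.

\section{Preliminaries}

We call the problem of Theorem~\ref{thm:balanced} the \emph{balanced problem}
and that of Theorem~\ref{thm:quota} the \emph{quota problem}. An undirected
edge is regarded as two opposite arcs. We assume $W>0$, since otherwise both
problems are trivial.

The edge and arc versions reduce to the vertex versions. Subdivide each edge or
arc by a vertex of weight zero that carries its cost, and give the original
vertices a cost greater than twice the total. We therefore consider only vertex
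costs.

\subsection{Separations}

A \emph{separation} of $G=(V,E)$ is a pair $X=(A,Y)$ with
$A\subseteq Y\subseteq V$ such that every arc with its tail in $A$ has its head
in $Y$. We write $A(X)=A$, $Y(X)=Y$, $S(X)=Y\setminus A$ and
$B(X)=V\setminus Y$. The \emph{label} of a vertex says which of $A(X)$, $S(X)$,
$B(X)$ contains it. The cost is $\cost(X)=c(S(X))$.

In the balanced problem put $Q=W-W_B$. In both problems a feasible solution is
a separation with $w(Y)\ge Q$ and one more property: $w(A)\le W_A$ in the
balanced problem, and $t\notin Y$ in the quota problem.

Union, intersection and inclusion of such pairs are taken coordinatewise, and
separations are closed under union and intersection. For a vertex set $D$, we
write $X-D$ for $(A\setminus D,Y\setminus D)$. For a \emph{price} $\mu\ge0$ let
\[
\Phi_\mu(X)=\cost(X)-\mu\, w(Y(X)).
\]
Since $\cost(X)=c(Y)-c(A)$, this function is modular:
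\begin{equation}\label{eq:modular}
\Phi_\mu(X\cup X')+\Phi_\mu(X\cap X')=\Phi_\mu(X)+\Phi_\mu(X').
\end{equation}
Hence, among the separations that contain one given pair and are contained in
another, $\Phi_\mu$ has a unique minimal and a unique maximal minimizer. Finding
them is a minimum-weight closure problem, which one minimum-cut computation
solves~\cite{Pic76}.

Given $X$, the \emph{marginal value} of a pair $Z$ is
$\mar_\mu(Z)=\Phi_\mu(X\cup Z)-\Phi_\mu(X)$. Let $(c'(v),p(v))$ equal
$(0,0)$ for $v\in A(X)$, $(c(v),c(v))$ for $v\in S(X)$, and
$(c(v),\mu w(v))$ for $v\in B(X)$. Checking one vertex at a time gives
\begin{equation}\label{eq:marginal}
\mar_\mu(Z)=c'(S(Z))-p(Y(Z)),\qquad\text{with } c'\ge0 \text{ and } p\ge0 .
\end{equation}

\subsection{Normal Instances}

An instance is \emph{normal} if it has the following two properties.
\begin{description}
\item[(N1)] Costs are positive integers bounded by a polynomial in
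$n/\epsilon$.
\item[(N2)] There is a given simple plane triangulation $\hG$ on $V$ that has
every arc of $G$ as an edge. For every optimal solution $X$, the graph
$\hG-S(X)$ is connected and contains a vertex of weight zero that is isolated
in $G$.
\end{description}
Edges of $\hG$ that do not come from $G$ impose no constraint on separations.

It suffices to solve normal instances. To see this, pad $G$ to at least four
vertices with isolated vertices of weight zero, and extend its underlying
simple graph to a simple triangulation. Let $\hG$ be the barycentric
subdivision of that triangulation; it has a new vertex of weight zero on each
edge and in each face. Replace each arc of $G$ by the two arcs through its
midpoint. This does not change which sets of original vertices are feasible
separators. The new vertices induce a connected subgraph of $\hG$ that is
adjacent to every original vertex, and the face vertices are isolated in $G$.
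From now on $n$ counts the vertices of $\hG$.

Next try every value $z$ for the largest cost in an optimal separator, with
$z=0$ if that separator is empty. An original vertex with $c(v)\le z$ is
\emph{allowed} and gets the new cost $1+\lfloor nc(v)/(\epsilon z)\rfloor$, or
$1$ if $z=0$. Every other vertex gets a new cost one more than twice the total
of these. For the right $z$, a solution within a factor $1+\epsilon$ of the new
optimum uses only allowed vertices. This gives (N2). The original cost of such
a solution is at most
$(1+\epsilon)(\mathrm{OPT}+\epsilon z)\le(1+\epsilon)^2\,\mathrm{OPT}$, so it
is enough to divide $\epsilon$ by $3$ at the outset.

\subsection{Paths and Winding Numbers}

Give the $i$th edge of $\hG$ the length $1+2^{-i}$. Distinct edge sets then
have distinct lengths, and a shortest path has as few edges as possible. We
call the shortest paths, including single vertices, \emph{canonical}. There are
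at most $n^2$ of them.

We use the separator lemma of Lipton and Tarjan~\cite{LT79} in the following
form. For any spanning tree of a plane triangulation and any nonnegative vertex
weights, some fundamental cycle has at most two thirds of the weight strictly
on each side.

Each edge of $\hG$ has two darts, which we identify with darts of the dual. We
orient the dual so that the darts leaving a vertex, in counterclockwise order,
form a closed dual walk. If $\hG[P]$ and $\hG-P$ are nonempty and connected,
the darts leaving $P$ form a simple directed dual cycle.

Fix a vertex $t$. Let $\Gamma$ be a closed dual walk that uses each dart $uv$
exactly $N(uv)$ times. Its \emph{winding numbers} are the unique integers
$\phi(v)$ with
\[
\phi(t)=0,\qquad \phi(u)-\phi(v)=N(uv)-N(vu)\quad\text{for all darts }uv .
\]
For the cycle of darts leaving a set $P\not\ni t$, the function $\phi$ is the
indicator of $P$.

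Any sum $\sum_v g(v)\phi(v)$ can be accumulated dart by dart along $\Gamma$.
Root a spanning tree of $\hG$ at $t$. Give the dart from $u$ to its parent the
total of $g$ over the subtree of $u$, give the reverse dart the negative of
this, and give all other darts zero.

\section{The Algorithm}

Consider a normal instance with optimal cost $C$. By (N1) we can try every
value of $C$. Put $\delta=\epsilon$ in the quota problem and
$\delta=\epsilon\gamma^2/3$ in the balanced problem, and let
\[
\Delta=\delta C,\qquad h=\lceil 75/\delta\rceil .
\]
In the balanced problem we also try both orders of the bounds $W_A,W_B$ and
every choice of the vertex $t$. There we use the rounded weights
$\hw(v)=\lceil nw(v)/(\gamma W)\rceil$. They satisfy $\hw(V)\le 2n/\gamma$, and
a set with $\hw\le2n$ has $w\le2\gamma W$.

A \emph{seed} is a triple $(R,R',F)$ of vertex sets in which $R$ and $R'$ are
each a union of at most $h$ canonical paths and $|F|\le h$. A separation $X$
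\emph{obeys} the seed if
\[
R\setminus F\subseteq A(X),\qquad F\subseteq S(X),\qquad
R'\setminus F\subseteq B(X).
\]
We run Algorithm~\ref{alg:grow} for every seed and every one of the choices
above, and return the cheapest feasible output.

The algorithm keeps a set $D$ of \emph{purchased} vertices, which will be part
of the separator, and a separation $X$ of $G-D$ with $R\subseteq Y(X)$. In the
quota problem $D$ stays empty and there is one \emph{cell}, $V\setminus R$. In
the balanced problem the cells are the components of $G-(R\cup D)$. We need
three more notions.

\begin{itemize}
\item A \emph{move} is a separation $Z$ of $G[H]$, for a cell $H$, with
$\cost(Z)\le\Delta$. We also require $t\notin Y(Z)$ in the quota problem, and
$w(Y(Z))\le2\gamma W$ in the balanced problem. Since $R\subseteq Y(X)$, the
pair $X\cup Z$ is a separation of $G-D$.

\item A \emph{piece} is a separation $Z$ of $G-R$ with $\cost(Z)\le\Delta$ such
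that, for $P=Y(Z)$, the graphs $\hG[P]$ and $\hG-P$ are connected and
$t\notin P$. In the balanced problem we also require $\hw(P)\le n$.

\item A \emph{sparse set}, in the balanced problem, is a nonempty subset $S$ of
a cell $H$ with $\hw(H)>2n$ that has a \emph{witness}. A witness is a set
$T\subseteq H$ such that $\hw(T)\le\hw(H)/2$, $c(S)\le\Delta\,\hw(T)/n$, and
every edge of $G$ between $T$ and $H\setminus T$ has an end in $S$.
\end{itemize}

The optimal solution will be made of pieces, and the algorithm makes moves.
The next lemma connects the two. Its proof appears under \emph{Efficient
implementation} in Section~\ref{sec:analysis}.

\begin{lemma}\label{lem:candidates}
Given $R$, $D$ and $X$, one can find in time polynomial in $n$, $1/\epsilon$,
$1/\gamma$ and the input length either a sparse set (in the balanced problem
only) or a list $\mathcal Z$ of moves with the following property. For every
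$\mu\ge0$, if $\mar_\mu(Z)\ge0$ for all $Z\in\mathcal Z$, then
$\mar_\mu(Z-D)\ge0$ for every piece $Z$.
\end{lemma}

\begin{algorithm}[h!]
\caption{Grow $(G,Q,t,C,(R,R',F))$}\label{alg:grow}
\begin{algorithmic}[1]
\STATE $X_0:=$ the minimal minimum-cost separation that obeys the seed; fail if
no separation obeys it \label{line:seed}
\STATE $D:=\emptyset$
\STATE $X:=X_0-D$; \ $\mu:=0$ \label{line:start}
\WHILE{$w(Y(X))+w(D)<Q$}
\STATE apply Lemma~\ref{lem:candidates} \label{line:oracle}
\IF{it returns a sparse set $S$}
\STATE $D:=D\cup S$; go to Line~\ref{line:start} \label{line:buy}
\ENDIF
\IF{$\mar_\mu(Z)\ge0$ for all $Z\in\mathcal Z$}
\STATE raise $\mu$ to the largest value for which this holds; fail if there is
no largest value \label{line:raise}
\ENDIF
\STATE choose $Z\in\mathcal Z$ with $\mar_\mu(Z)\le0$ and $Z\not\subseteq X$
\label{line:choose}
\STATE $X:=$ the maximal minimizer of $\Phi_\mu$ among the separations of $G-D$
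that contain $X$ and are contained in $X\cup Z$ \label{line:merge}
\ENDWHILE
\STATE return $(A(X),\,Y(X)\cup D)$
\end{algorithmic}
\end{algorithm}

The seed determines the starting separation $X_0$. After Line~\ref{line:seed}
the set $R'$ plays no further role. Each iteration looks for a move that pays
for itself at the current price. If the list has none, the price rises until
one breaks even. Line~\ref{line:merge} then absorbs the best part of the move.
The price never falls between purchases, even when one move makes others more
attractive.

The choice in Line~\ref{line:choose} is always possible. Either some move has
negative marginal value, or the price has just been raised and some move that
adds weight has marginal value zero.

Purchases serve only to keep moves light. If the search for a light move might
instead produce a heavy one, then the cell has a sparse cut. We pay for that
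cut and start again.

\section{Correctness and Analysis}\label{sec:analysis}

We start with two structural lemmas. The first cuts up the complement of a set
that has few components.

\begin{lemma}\label{lem:dissect}
Let $U$ be a nonempty vertex set such that $\hG[U]$ has $k$ components, and let
$\nu$ be a nonnegative function on $V$. There are at most $2k+6\nu(V)$
canonical paths disjoint from $U$, with union $R$, such that
\begin{enumerate}
\item on each path only the last vertex is adjacent to $U$ in $\hG$;
\item $\hG[U\cup R]$ is connected;
\item every component $P$ of $\hG-(U\cup R)$ has $\nu(P)\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v\notin U$, take the shortest path from $v$ to $U$, and let $\pi(v)$ be
that path without its final vertex. For $v\in U$ let $\pi(v)$ be empty. Each
nonempty $\pi(v)$ is canonical and satisfies~(1).

The shortest paths to $U$, together with a spanning tree of each component of
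$\hG[U]$, form a spanning forest with $k$ trees. Add $k-1$ edges to obtain a
spanning tree $\mathcal T$, and root it in $U$. For each added edge $xy$, put
$\pi(x)$ and $\pi(y)$ into $R$. Now $U\cup R$ spans a subtree of $\mathcal T$.
Consequently the path in $\mathcal T$ from any $v$ to the root lies in
$\pi(v)\cup U\cup R$, and adding further paths $\pi(v)$ preserves~(2).

While some component $P$ violates~(3), apply the Lipton--Tarjan lemma to
$\mathcal T$ and the restriction of $\nu$ to $P$. If $xy$ is the nontree edge of
the resulting cycle, add $\pi(x)$ and $\pi(y)$ to $R$. Every remaining
component inside $P$ has measure at most $\frac23\nu(P)$. Hence, for each
$j\ge0$, the processed components with measure in $((3/2)^j,(3/2)^{j+1}]$ are
pairwise disjoint. In all, at most $\sum_j(2/3)^j\nu(V)=3\nu(V)$ components are
processed.\qed
\end{proof}

\begin{lemma}\label{lem:optimum}
There is an optimal solution $X^*$, with parts $A^*,S^*,B^*$ and
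$Y^*=A^*\cup S^*$, as follows.
\begin{enumerate}
\item In the quota problem, $\hG[B^*]$ is connected and every vertex of $S^*$
is adjacent to $B^*$.
\item In the balanced problem, for one order of the two bounds,
$w(A^*)\le W_A-\gamma W$, the graph $\hG[B^*]$ is nonempty and has at most
$1/\gamma$ components, and every vertex of $S^*$ of weight at most $\gamma W$
is adjacent to $B^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the quota problem, take any optimal solution and move to $A^*$ every
component of $\hG[B^*]$ that does not contain $t$. A vertex of $S^*$ with no
neighbor in $B^*$ could be moved to $A^*$, and this would lower the cost.

In the balanced problem, take an optimal partition that minimizes the number of
components of $\hG[A^*]$ plus the number of components of $\hG[B^*]$. Since
$w(A^*)+w(B^*)\le W$, one side is at least $\gamma W$ below its bound. Name
that side $A^*$.

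Suppose $\hG[B^*]$ has at least two components and one of them, $K$, has
$w(K)\le\gamma W$. By (N2), $K$ is adjacent in $\hG$ to $A^*$. Moving $K$ to
$A^*$ keeps the partition feasible, keeps its cost, and lowers the number of
components, a contradiction. So there are at most $1/\gamma$ components. If
$B^*$ is empty, move to it the isolated vertex given by (N2). Finally, a vertex
of $S^*$ with weight at most $\gamma W$ and no neighbor in $B^*$ could be moved
to $A^*$, and this would lower the cost.\qed
\end{proof}

\subsubsection{Correctness}

Fix $X^*$ as in Lemma~\ref{lem:optimum}. In the balanced problem, fix the
corresponding order of the bounds and any $t\in B^*$. We first show that some
seed starts the algorithm inside $X^*$, with only pieces missing.

\begin{lemma}\label{lem:seed}
There is a seed for which $X_0$ exists and
\begin{enumerate}
\item $X_0\subseteq X^*$ and $\cost(X_0)\le C$;
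\item $X^*=X_0\cup Z_1\cup\dots\cup Z_m$ for some pieces $Z_1,\dots,Z_m$ whose
sets $Y(Z_j)$ are pairwise disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The set $R$.} In the balanced problem let $J$ consist of the vertices of
$S^*$ of weight more than $\gamma W$, so $|J|\le1/\gamma$. In the quota problem
let $J=\emptyset$. Define $\nu(v)=c(v)/\Delta$ for $v\in S^*$ and $\nu(v)=0$
otherwise. (If $\Delta=0$, then $S^*$ is empty.) In the balanced problem add
$\hw(v)/n$ to $\nu(v)$ for every $v$.

Apply Lemma~\ref{lem:dissect} to $U=B^*\cup J$. Let $R$ consist of the
resulting paths and of the vertices of $J$, each regarded as a path. In the
balanced problem $k\le2/\gamma$ and $\nu(V)\le1/\delta+2/\gamma$. In the quota
problem $k=1$ and $\nu(V)\le 1/\delta$. In both cases there are at most
$23/\delta$ paths. Every vertex of $S^*\setminus J$ is adjacent to $B^*$, so
each path lies in $A^*$ except possibly for its last vertex.

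Let $P$ be a component of $\hG-(B^*\cup R)$. Then $(A^*\cap P,P)$ is a
separation of $G-R$. The graph $\hG-P$ is connected, because $\hG[B^*\cup R]$
is connected and every other component is adjacent to it. Moreover $t\notin P$
and $\nu(P)\le1$. Thus $(A^*\cap P,P)$ is a piece. These pieces are
$Z_1,\dots,Z_m$.

\emph{The sets $R'$ and $F$.} Let $A_L$ be the union of the components of
$\hG[A^*]$ that meet $R$. There are at most $23/\delta$ of them. Let $Y_L$
consist of $A_L$, of $R$, and of the heads of the arcs with tails in $A_L$.
Then $L=(A_L,Y_L)$ is a separation with
\begin{equation}\label{eq:L}
L\subseteq X^*\qquad\text{and}\qquad S(L)\subseteq S^* .
\end{equation}

In the quota problem let $R'=\{t\}$. In the balanced problem let $R'=\emptyset$
if $A_L$ is empty. Otherwise obtain $R'$ from Lemma~\ref{lem:dissect} with
$U=A_L$ and $\nu=w/(\gamma W)$, which uses at most $52/\delta$ paths.

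Let $F=(R\cup R')\cap S(L)$. A vertex of $F$ is in $R\cap S^*$, or is in $R'$
and adjacent to $A_L$. In either case it is the last vertex of one of the
paths, so $|F|\le h$. Thus $(R,R',F)$ is a seed, and $L$ obeys it. Hence $X_0$
exists and $\cost(X_0)\le\cost(L)\le C$.

\emph{The inclusion $X_0\subseteq L$.} If $A_L$ is empty, then $L=(\emptyset,F)$
is contained in every separation that obeys the seed, and none of them costs
less. So $X_0=L$. Assume now that $A_L$ is not empty.

The separations $X_0\cup L$ and $L$ give the same labels to the vertices of
$A_L\cup R'$. For a component $K$ of $\hG-(A_L\cup R')$, let $L_K$ have the
labels of $X_0\cup L$ on $K$ and those of $L$ elsewhere. The two ends of any
arc are labeled as in $X_0\cup L$ or as in $L$, so $L_K$ is a separation. Also
\begin{equation}\label{eq:sum}
\cost(X_0\cup L)-\cost(L)=\sum_K\bigl(\cost(L_K)-\cost(L)\bigr).
\end{equation}

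The separation $X^*\cup L_K$ is feasible. It meets the quota because it
contains $X^*$. In the quota problem $t$ remains on its side $B$. In the
balanced problem its side $A$ lies in $A^*\cup K$, which weighs at most $W_A$.
Its cost is therefore at least $\cost(X^*)$, and \eqref{eq:modular} gives
$\cost(L_K)\ge\cost(X^*\cap L_K)$. By~\eqref{eq:L}, every vertex of $S(L)$
belongs to $S(X^*\cap L_K)$. Hence $\cost(L_K)\ge\cost(L)$.

So \eqref{eq:sum} is nonnegative, and \eqref{eq:modular} gives
$\cost(X_0\cap L)\le\cost(X_0)$. Since $X_0\cap L$ obeys the seed, the
minimality of $X_0$ implies $X_0\subseteq L\subseteq X^*$. This proves~(1).

Finally, $X_0$, $L$ and $X^*$ give the same labels to the vertices of $R$. Every
other vertex of $Y^*$ lies in exactly one of the pieces, with the label it has
in $X^*$. This proves~(2).\qed
\end{proof}

From now on we consider the run that uses this seed and the correct value
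of~$C$.

\begin{lemma}\label{lem:invariant}
The run does not fail, and the following invariants hold after
Line~\ref{line:start}.
\begin{enumerate}
\item $\Phi_\mu(X)\le\Phi_\mu(X')$ for every separation $X'$ of $G-D$ with
$X_0-D\subseteq X'\subseteq X$.
\item $\Phi_\mu(X)\le C-\mu\,w(Y^*\setminus D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both hold just after Line~\ref{line:start}, where $X=X_0-D$ and $\mu=0$.

Consider Line~\ref{line:raise}. Raising the price preserves~(1), because
$w(Y(X'))\le w(Y(X))$. Let $\mu$ be any price, at least the old one, at which
all moves in $\mathcal Z$ have nonnegative marginal value. Put $O=X^*-D$. By
Lemma~\ref{lem:seed}(2), equation~\eqref{eq:marginal} and
Lemma~\ref{lem:candidates},
\[
\Phi_\mu(X\cup O)-\Phi_\mu(X)=\sum_{j}\mar_\mu(Z_j-D)\ge0 .
\]
Now \eqref{eq:modular} gives $\Phi_\mu(O)\ge\Phi_\mu(X\cap O)$. Since
$X\cap O$ contains $X_0-D$, invariant~(1) gives
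$\Phi_\mu(X\cap O)\ge\Phi_\mu(X)$. Thus $\Phi_\mu(X)\le\Phi_\mu(O)$, which
implies~(2).

If there were no largest such price, (2) would hold for arbitrarily large
$\mu$. Then $w(Y(X))\ge w(Y^*\setminus D)\ge Q-w(D)$, contrary to the loop
condition. So the run does not fail.

Consider Line~\ref{line:merge}, and let $X^+$ be the new separation. Since
$\Phi_\mu(X^+)\le\Phi_\mu(X)$, invariant~(2) is preserved. Let
$X_0-D\subseteq X'\subseteq X^+$. By \eqref{eq:modular}, invariant~(1) for $X$,
and the choice of $X^+$,
\[
\Phi_\mu(X')=\Phi_\mu(X'\cup X)+\Phi_\mu(X'\cap X)-\Phi_\mu(X)
\ge\Phi_\mu(X'\cup X)\ge\Phi_\mu(X^+).
\]
So (1) is preserved.\qed
\end{proof}

\begin{lemma}\label{lem:purchase}
In the balanced problem, $c(D)\le2\Delta/\gamma^2$ at all times.
\end{lemma}
\begin{proof}
When a sparse set with witness $T$ is purchased, charge $\Delta\,\hw(v)/n$ to
each $v\in T$. This covers its cost. Afterwards each such $v$ is in $D$ or in a
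cell contained in $T$, so the rounded weight of its cell has at least halved. A
vertex is charged only while that weight is more than $2n$, and the weight is
initially at most $2n/\gamma$. So a vertex is charged at most
$1+\log_2(1/\gamma)\le1/\gamma$ times. The total is at most
$(\Delta/n)(2n/\gamma)(1/\gamma)$.\qed
\end{proof}

\begin{lemma}\label{lem:output}
If the run terminates, its output is feasible and costs at most
$(1+\epsilon)C$.
\end{lemma}
\begin{proof}
The output is a separation of $G$, and it meets the quota by the loop
condition. In the quota problem $D$ is empty and $t$ lies neither in $Y(X_0)$
nor in any move, so the output is feasible.

Suppose the loop is not entered after the last execution of
Line~\ref{line:start}. Then the final separation is $X_0-D$. It costs at most
$C$, and its side $A$ lies in $A^*$.

Otherwise, let the last iteration change $X$ to $X^+$ using the move $Z$. By
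the loop condition, $w(Y(X))<Q-w(D)\le w(Y^*\setminus D)$. Invariant~(2)
therefore gives $\cost(X)\le C$. We have $\Phi_\mu(X^+)\le\Phi_\mu(X\cup Z)$ and
$Y(X^+)\subseteq Y(X\cup Z)$, so
\[
\cost(X^+)\le\cost(X\cup Z)\le\cost(X)+\cost(Z)\le C+\Delta .
\]
In the balanced problem, moreover,
\[
w(A(X^+))\le w(Y(X))+w(Y(Z))\le Q+2\gamma W\le W_A .
\]

In either case the output is feasible and costs at most $C+\Delta+c(D)$. In the
quota problem this equals $(1+\epsilon)C$. In the balanced problem it is at
most $C+3\Delta/\gamma^2=(1+\epsilon)C$, by Lemma~\ref{lem:purchase}.\qed
\end{proof}

\subsubsection{Efficient implementation}

It remains to prove Lemma~\ref{lem:candidates}. The boundary of a piece is a
dual cycle, but it may pass the same separator vertex many times, and that
vertex must be paid for only once. We therefore search a larger class of dual
walks in which such sharing is recorded explicitly.

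Fix a cell $H$. A dart is \emph{active} if it is an arc of $G[H]$. A
\emph{bundled walk} is a dual walk $d_1,\dots,d_\ell$ together with a partition
of its active positions into \emph{bundles}, subject to two conditions.
\begin{description}
\item[(B1)] The darts of one bundle leave the same vertex $u$ of $G$. They are
distinct, and they occur in counterclockwise order around $u$, starting from
the first of them.
\item[(B2)] There are no positions $i<j<i'<j'$ with $i,i'$ in one bundle and
$j,j'$ in another.
\end{description}
Let $x(u)$ be the number of bundles at $u$. For a closed bundled walk with
winding numbers $\phi$, and for each integer $\theta$, define the \emph{level}
\[
Z_\theta=\bigl(\{v\in H:\phi(v)-x(v)\ge\theta\},\ \{v\in H:\phi(v)\ge\theta\}\bigr).
\]
With $X$ the current separation, define also
\begin{align*}
\kappa&=\sum_{v\in H}c(v)x(v), &
\alpha&=\sum_{v\in H}c'(v)x(v)-\sum_{v\in H\cap S(X)}c(v)\phi(v),\\
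\sigma&=\sum_{v\in H}\hw(v)\phi(v), &
\omega&=\sum_{v\in H\cap B(X)}w(v)\phi(v).
\end{align*}
The quantity $\sigma$ is used only in the balanced problem. None of the four
depends on $\mu$.

\begin{lemma}\label{lem:levels}
Every level of a closed bundled walk is a separation of $G[H]$. Moreover
$\sum_\theta\cost(Z_\theta)=\kappa$, and
$\sum_{\theta\ge1}\mar_\mu(Z_\theta)\le\alpha-\mu\omega$ for every $\mu\ge0$.
\end{lemma}
\begin{proof}
A bundle contains each dart at most once. So every arc $uv$ of $G[H]$ satisfies
$\phi(u)-\phi(v)\le N(uv)\le x(u)$, which gives the first claim. A vertex
$v\in H$ lies in $S(Z_\theta)$ for exactly $x(v)$ values of $\theta$, which
gives the second. It lies in $Y(Z_\theta)$ for $\max\{\phi(v),0\}\ge\phi(v)$
positive values of $\theta$. Since $c'$ and $p$ are nonnegative,
\eqref{eq:marginal} gives
\[
\sum_{\theta\ge1}\mar_\mu(Z_\theta)\le
\sum_{v\in H}\bigl(c'(v)x(v)-p(v)\phi(v)\bigr)=\alpha-\mu\omega .
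\]
\qed
\end{proof}

Call a closed bundled walk \emph{admissible} if it has at most $3n$ darts,
$\kappa\le\Delta$, and, in the balanced problem, $0\le\sigma\le n$.

\begin{lemma}\label{lem:piece}
For every piece $Z$ there is an admissible walk such that
$\alpha-\mu\omega\le\mar_\mu(Z\cap(H,H))$ for every $\mu\ge0$.
\end{lemma}
\begin{proof}
Let $P=Y(Z)$. The darts leaving $P$ form a simple dual cycle with at most $3n$
darts, and its winding numbers are the indicator of $P$. Put two active darts
in the same bundle if they leave the same vertex.

The cycle bounds a disk that contains $P$. The edges it crosses give curves in
this disk from vertices of $P$ to the boundary, and these curves meet only at
common starting vertices. The curves from one vertex reach the boundary in the
cyclic order in which they leave that vertex, which gives (B1). A violation of
(B2) would give two disjoint curves in the disk whose ends alternate on the
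boundary, which is impossible.

Since $Z$ is a separation of $G-R$, every active dart leaving $P$ has its tail
in $S(Z)\cap H$. So $x$ is at most the indicator of $S(Z)\cap H$. Hence
$\kappa\le\Delta$, and in the balanced problem $\sigma=\hw(P\cap H)\le n$. The
inequality follows from~\eqref{eq:marginal}.\qed
\end{proof}

\begin{lemma}\label{lem:dp}
In polynomial time one can find, for each value of $\alpha$ attained by an
admissible walk, an admissible walk with that value and maximum $\omega$.
\end{lemma}
\begin{proof}
Each of $\kappa,\alpha,\sigma,\omega$ is a sum of terms, one per dart and one
per bundle. These sums also make sense for walks that are not closed. On walks
of at most $3n$ darts, $\kappa$, $\alpha$ and $\sigma$ are polynomially bounded
integers, by (N1).

Call a bundled walk a \emph{block} if its first and last positions are in the
same bundle. By (B2), bundled walks and blocks are generated by two rules.
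\begin{itemize}
\item A bundled walk is empty, or is an inactive dart followed by a bundled
walk, or is a block followed by a bundled walk.
\item A block is a single active dart, which opens a bundle, or is a block,
followed by a bundled walk, followed by an active dart that joins the bundle of
the first position.
\end{itemize}
In the last case, (B1) can be checked from the new dart and the first and last
darts of the shorter block.

Keep one table for bundled walks, indexed by their two ends, and one for
blocks, indexed by their first and last darts. Index both also by the number of
darts and by $\kappa$, $\alpha$ and $\sigma$. Each entry stores a walk with
maximum $\omega$. Fill the tables by increasing number of darts, treating
blocks first at each length. There are polynomially many entries, and each
takes polynomial time. The admissible walks are read off from the entries whose
two ends coincide.\qed
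\end{proof}

\begin{proof}[of Lemma~\ref{lem:candidates}]
For a piece $Z$, the value $\mar_\mu(Z-D)$ is the sum of
$\mar_\mu(Z\cap(H,H))$ over all cells $H$. So we may treat each cell separately
and combine the lists.

In the balanced problem, suppose first that $\hw(H)\le2n$. Then $(H,H)$ is a
move, and we list it. If its marginal value $-p(H)$ is nonnegative, then $p$
vanishes on $H$. By \eqref{eq:marginal}, every pair inside $H$ then has
nonnegative marginal value.

For any other cell, in either problem, compute the walks of
Lemma~\ref{lem:dp} and list all their nonempty levels with $\theta\ge1$. Each
walk has at most $3n$ such levels. Suppose all listed levels have nonnegative
marginal value at price $\mu$. By Lemma~\ref{lem:levels}, $\alpha-\mu\omega\ge0$
for each computed walk. The computed walks maximize $\omega$, so the same holds
for every admissible walk. By Lemma~\ref{lem:piece},
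$\mar_\mu(Z\cap(H,H))\ge0$ for every piece $Z$.

It remains to show that the listed levels are moves, or else to find a sparse
set. Each level costs at most $\kappa\le\Delta$. In the quota problem the
positive levels avoid $t$, because $\phi(t)=0$, so they are moves.

In the balanced problem we have $\hw(H)>2n$. Consider a computed walk. Let $m$
be an integer median of $\phi$ on $H$ with respect to $\hw$, and let
$\rho=\sum_{v\in H}\hw(v)\,|\phi(v)-m|$.

If $\rho\le n$, then $|m|\,\hw(H)\le\sigma+\rho\le2n$, so $m=0$. Every positive
level then has $\hw(Y(Z_\theta))\le\rho\le n$, and so is a move.

If $\rho>n$, let $T_\theta=Y(Z_\theta)$ for $\theta>m$, and
$T_\theta=H\setminus Y(Z_\theta)$ for $\theta\le m$. Each $T_\theta$ has rounded
weight at most $\hw(H)/2$. Also $\sum_\theta\hw(T_\theta)=\rho>n$, whereas
$\sum_\theta\cost(Z_\theta)\le\Delta$. So some $\theta$ satisfies
\[
\hw(T_\theta)>0\qquad\text{and}\qquad
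\cost(Z_\theta)\le\Delta\,\hw(T_\theta)/n .
\]
Every edge of $G[H]$ that leaves $T_\theta$ has an end in $S(Z_\theta)$. There
is such an edge, because $G[H]$ is connected and $T_\theta$ is a nonempty
proper subset of $H$. Thus $S(Z_\theta)$ is a sparse set with witness
$T_\theta$, and we return it.\qed
\end{proof}

\subsubsection{Running-Time Analysis}

The following bounds hold for every run, whether or not its guesses are
correct. Each purchase adds a vertex to $D$, so there are at most $n$
purchases. Between purchases, Line~\ref{line:merge} strictly enlarges $X$.
Indeed, $\Phi_\mu(X\cup Z)\le\Phi_\mu(X)$ and $X\cup Z\ne X$, so $X$ is not the
maximal minimizer. Hence that line is executed at most $2n$ times between
purchases, and every run ends after $O(n^2)$ iterations.

An iteration uses Lemma~\ref{lem:candidates} once and computes at most one
minimum cut. Each price is zero or the quotient of a polynomially bounded
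integer by a sum of input weights, so all numbers have polynomial length.

There are $n^{O(h)}=n^{O(1/\delta)}$ seeds, and polynomially many choices of
$z$, $C$ and $t$. The total time is therefore $n^{O(1/(\epsilon\gamma^2))}$ for
the balanced problem and $n^{O(1/\epsilon)}$ for the quota problem. By
Lemmas~\ref{lem:seed}, \ref{lem:invariant} and~\ref{lem:output}, one of the
runs returns a feasible solution of cost at most $(1+\epsilon)C$. This proves
Theorems~\ref{thm:balanced} and~\ref{thm:quota}.

\end{document}
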